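\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem,style=definition]{definition}
\declaretheorem[sibling=theorem,style=definition]{remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ERM}{\mathrm{ERM}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lit}{d_{\mathrm{LD}}}

\title{One Concept per Round: A Simple Proof of the Exponential\\
Lower Bound for Online Learning with an ERM Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online learners whose only access to the concept class is an
Empirical Risk Minimization (ERM) oracle that accepts arbitrary labeled samples.
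Attias, Hanneke and Ramaswami proved that, on classes of Littlestone dimension
$d$, every randomized learner with finitely many oracle calls can be forced to
make $\Omega(2^d)$ mistakes in expectation. Their proof uses thresholds over
nested cells of a cube of dimension $2^d-1$.

We give a simpler proof, in which the concepts are finite sets and the class
grows by one set per round. The new set is an old set together with the current
instance. Almost surely no earlier query mentions that instance, so all earlier
oracle answers remain valid, and counting the sets bounds the dimension. The same
construction gives the $\Omega(\sqrt{T2^d})$ regret bound over $T$ rounds in the
agnostic case, and the ERM lower bound for deterministic transductive learners.
\end{abstract}

\section{Introduction}

In online learning, instances arrive one at a time and the learner guesses each
label before it is revealed. When the labels come from a known concept class,
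the best deterministic mistake bound is the Littlestone dimension $d$ of the
class \cite{Lit88}. The optimal algorithm needs detailed knowledge of the class,
so it is natural to ask what can be done with only an oracle for Empirical Risk
Minimization (ERM).

Assos et al.\ \cite{AAD23} showed that $2^{O(d)}$ mistakes suffice with such an
oracle. Kozachinskiy and Steifer \cite{KS24} obtained $O(256^d)$. They also
proved a lower bound of $3^d$ for deterministic learners whose queries consist of
examples already supplied by the adversary. In that restricted model they noted
a very short argument for $\Omega(2^d)$: the adversary contradicts every
prediction and spends one new concept per round, and a class with fewer than
$2^{d+1}$ concepts has dimension at most $d$.

Arbitrary queries obstruct this argument, because a concept added later might
beat an answer that the oracle has already given. Attias, Hanneke and Ramaswami
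\cite[Theorem~3.1]{AHR25} proved that $\Omega(2^d)$ mistakes are nevertheless
unavoidable, even for randomized learners with any finite number of arbitrary
queries. This is their main lower bound. Their geometric proof is the only one
we know of, and it leads to the following question:
\begin{itemize}
\item \emph{Can the lower bound for arbitrary ERM queries also be proved by
spending one concept per round and counting?}
\end{itemize}
Further related work is discussed in Appendix~\ref{app:related}.

\subsection{Our Contribution}

We answer this question affirmatively. It is enough to make each new concept
differ from an existing one at a single point that has never been queried.

\paragraph{Results for Online Learning (Section~\ref{sec:online}).}
Table~\ref{tab:compare} compares the two proofs.
\begin{itemize}
\item We prove the $\Omega(2^d)$ bound at full strength: the learner is
randomized, the oracle is the agnostic ERM oracle and returns entire concepts,
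the adversary is oblivious, and the dimension is exactly $d$. The complete proof
(Appendix~\ref{app:realizable}) consists of a lemma with a one-sentence proof and
three short paragraphs. It uses no outside result.
\item Repeating each instance with random labels gives the $\Omega(\sqrt{T2^d})$
regret bound of \cite[Theorem~3.2]{AHR25}.
\end{itemize}

The proof in \cite{AHR25} partitions a cube into nested cells, converts the
labels into an ordering of the cells, and takes thresholds in that ordering. In
each round it then selects a minimizer that is constant on the current and all
later cells, and argues that this choice discloses neither the later cells nor
the current label. We need none of these steps. Our answers in round $t$ are
computed from a class that is written down using only what the learner has seen.

We keep two ideas from \cite{AHR25}: the labels are fair coins, and finitely many
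queries almost surely miss a random real. Our class is also closely related to
one that they use for a different theorem, on partial concepts (see
Appendix~\ref{app:related}). The counting step is that of \cite{KS24}.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
\multicolumn{3}{|c|}{\textsc{Two Proofs of the $\Omega(2^d)$ Lower Bound}}\\
\hline\hline
 & \textbf{\cite[Theorem 3.1]{AHR25}} & \textbf{Theorem~\ref{thm:main} here}\\
\hline
Domain & $[0,1]^{2^d-1}$, cut into $2^d$ nested cells & $[0,1]$\\
Instances & Prefixes of a hidden vector & Independent uniform points\\
Concepts & Thresholds in a label-dependent cell order & One finite set per round\\
Ties in ERM & Resolved by the adversary in each round & Fixed rule: smallest set\\
\hline
\end{tabular}
\caption{The objects used in each proof. Both proofs draw the labels uniformly
at random.}
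\label{tab:compare}
\end{table}

\paragraph{Results for Transductive Online Learning (Section~\ref{sec:trans}).}
The same lemma shows that a deterministic learner that knows all $T$ instances
in advance and makes at most $Q$ realizable ERM queries can be forced to make
$\min\{T-Q,2^d-1\}$ mistakes. This contains \cite[Theorem~4.4]{AHR25}.

\section{The Learning Models: Prediction with Oracle Access}\label{sec:model}

We use the model of \cite{AHR25}. A concept is a function $c:\cX\to\{0,1\}$,
which we identify with the set $c^{-1}(1)$. Our hard classes have domain
$\cX=[0,1]$. The learner knows $\cX$, the horizon $T\ge1$ and an integer $d\ge1$.
Before play begins, the adversary fixes a class $\cC$ of Littlestone dimension
$d$ (see Appendix~\ref{app:prelim}) and examples $(x_1,y_1),\dots,(x_T,y_T)$. In
round $t$:
\begin{enumerate}
\item The learner receives $x_t$.
\item It makes finitely many adaptive oracle queries and predicts
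$\hat y_t\in\{0,1\}$.
\item It receives $y_t$, and makes a mistake if $\hat y_t\ne y_t$.
\end{enumerate}
No uniform bound on the number of queries is assumed. Queries made between two
rounds count as part of the later round. A randomized learner is a measurable
deterministic strategy with an independent random seed $\rho$. We write
$x_{1:t}$ for $(x_1,\dots,x_t)$.

The sequence is \emph{realizable} if some target $c\in\cC$ has $c(x_t)=y_t$ for
all $t$. In the \emph{agnostic} setting the labels are unconstrained, and the
\emph{regret} is the learner's number of mistakes minus that of the best concept
in $\cC$. In the \emph{transductive} setting the learner is shown $x_{1:T}$ at
the start.

\begin{definition}[ERM Oracles]
A query is any finite labeled sample $S$ from $\cX\times\{0,1\}$. The error of
$c$ on $S$ is the number of pairs $(x,y)$ in $S$ with $c(x)\neq y$.
\begin{itemize}
\item The \emph{agnostic ERM oracle} returns a concept of $\cC$ of least error.
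\item The \emph{realizable ERM oracle} returns a concept of $\cC$ of error zero,
or reports that none exists.
\end{itemize}
The learner sees the returned concept on all of $\cX$. The first oracle can
simulate the second.
\end{definition}

As in \cite{AHR25}, the learner has no control over which minimizer is returned,
so a lower bound may choose how ties are broken. We fix one public rule. For a
finite class $\cC$ of finite subsets of $[0,1]$, let $\ERM(\cC,S)$ be the first
concept of $\cC$ when sets are sorted \emph{by error on $S$, then by size, then
lexicographically}. Our agnostic oracle returns this concept. Our realizable
oracle returns it when its error is zero.

\section{Online Learning}\label{sec:online}

We begin with the main theorem, stated with an explicit constant.

\begin{restatable}[Exponentially Many Mistakes with the Agnostic ERM Oracle]{theorem}{mainthm}
\label{thm:main}
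Let $n=\min\{T,2^d-1\}$. For every randomized learner that makes finitely many
agnostic ERM queries, there are a class of Littlestone dimension $d$ and a
realizable sequence of length $T$ on which the learner makes at least $n/2$
mistakes in expectation. For $T\ge2^d-1$ this is $\Omega(2^d)$.
\end{restatable}

\begin{proof}[Proof sketch]
Use random instances and random labels. When $x_t$ arrives, add to the class the
set consisting of $x_t$ and the earlier instances labeled $1$. Both labels for
$x_t$ are now realizable, and the class so far does not depend on $y_t$, so the
learner errs with probability $1/2$. Almost surely $x_t$ occurs in no query from
an earlier round, so the new set would have changed no earlier answer. The final
class could therefore have been in place from the start. Only $n<2^d$ sets are
added, which keeps the dimension small.
\end{proof}

\begin{restatable}[Regret with the Agnostic ERM Oracle]{theorem}{agnthm}
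\label{thm:agnostic}
Let $n=\min\{T,2^d-1\}$. For every randomized learner that makes finitely many
agnostic ERM queries, there are a class of Littlestone dimension $d$ and a
sequence of length $T$ on which the expected regret is at least $\sqrt{nT/24}$.
For $T\ge2^d-1$ this is $\Omega(\sqrt{T2^d})$.
\end{restatable}

Regret never exceeds $T$, so a bound of order $\sqrt{T2^d}$ can only hold for
$T=\Omega(2^d)$. Both theorems are proved in Appendix~\ref{app:online}.

\section{Transductive Online Learning}\label{sec:trans}

A transductive learner can place future instances in its queries. With the
realizable oracle, the adversary can dispose of such a query by giving up one
instance.

\begin{restatable}[Deterministic Transductive Learners with the Realizable ERM Oracle]{theorem}{transthm}
\label{thm:trans}
For every deterministic transductive learner that makes at most $Q$ realizable
ERM queries, there are a class of Littlestone dimension $d$ and a realizable
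sequence of length $T$ on which the learner makes at least $\min\{T-Q,2^d-1\}$
mistakes.
\end{restatable}

For $T\ge2^{d+1}$ and $Q<T/2$ this gives the $2^d-1$ mistakes of
\cite[Theorem~4.4]{AHR25}. Charging one instance to each query is an idea from
that proof, and it is also used by Li \cite{Li26}. With our class only two kinds
of query need to be distinguished. The proof is in Appendix~\ref{app:trans}.

\section{Discussion}

Spending one concept per round proves the exponential lower bound even when the
learner may query any sample. Our realizable instances cannot give a base larger
than $2$. If $k$ of the distinct instances are labeled $1$, then the class
contains a chain of $k+1$ sets, so $k+1<2^{d+1}$ by binary search. A learner that
predicts $0$ on every new instance makes only $k$ mistakes. We therefore leave
the following variant of a question from \cite{KS24}:
\begin{itemize}
\item \emph{With arbitrary ERM queries, what is the base of the optimal
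exponential mistake bound?} It lies between $2$ and $256$.
\end{itemize}

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Partial Concepts.}
The construction closest to ours is in \cite[Appendix~F]{AHR25}. It uses
independent uniform points of $[0,1]$, with partial concepts that follow the
labels on a prefix, contradict the next label, and are undefined elsewhere. It
serves there to prove a lower bound for partial classes and the realizable
oracle. Apart from the target and an initial subclass that fixes the dimension,
our class is obtained by replacing ``undefined'' with $0$. Our observation is
that this total class withstands the agnostic oracle, and so proves the main
theorem directly.

\paragraph{Oracle Lower Bounds.}
Building an instance gradually while preserving past answers is the classical
resisting-oracle method \cite{NY83}. Answering ERM queries from a subclass also
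appears in recent work. Voitovych et al.\ \cite{VSGR26} break ties in favor of a
time-indexed subclass, and Wu \cite{Wu26} compares the real execution with one
whose oracle is confined to a subclass. Li \cite{Li26} studies fixed tie-breaking
rules for thresholds, and our rule is the analogue of the minimal-prefix rule
used there. These three papers, like \cite{AHR26}, concern learners with a query
budget. Theorems~\ref{thm:main} and~\ref{thm:agnostic} allow any finite number of
queries.

\section{Preliminaries}\label{app:prelim}

\begin{definition}[Littlestone Dimension \cite{Lit88}]
Take a complete binary tree with an instance at each internal node, and label the
two edges below each such node $0$ and $1$. Every root-to-leaf path spells a
labeled sequence. The Littlestone dimension $\lit(\cC)$ is the largest depth of a
tree in which all these sequences are realizable by $\cC$.
\end{definition}

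Throughout, $\cC_0$ is the class of all $2^d$ subsets of a fixed $d$-point set
$D\subset[0,1]$. Placing the $i$th point of $D$ at every node of level $i$ shows
that $\lit(\cC_0)\ge d$. Different paths need different concepts, so a tree of
depth $d+1$ needs $2^{d+1}$ concepts. Hence
\begin{equation}\label{eq:count}
\text{adding at most $2^d-1$ concepts to $\cC_0$ gives a class of dimension
exactly $d$.}
\end{equation}

\section{Online Learning: Proofs of the Lower Bounds}\label{app:online}

\subsection{The Realizable Case}\label{app:realizable}

\begin{lemma}[Adding One Point]\label{lem:add}
Let $\cC$ be a finite class of finite subsets of $[0,1]$, let $P\in\cC$, and let
$S$ be a query that does not contain $(x,1)$. Then adding $P\cup\{x\}$ to $\cC$
does not change $\ERM(\cC,S)$.
\end{lemma}

\begin{proof}
Either $P\cup\{x\}$ equals $P$, or it is larger than $P$ and has at least as
many errors on $S$, in which case it is sorted after $P$.
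\end{proof}

\mainthm*

\begin{proof}
Draw $x_1,\dots,x_n\in[0,1]$ and $y_1,\dots,y_n\in\{0,1\}$ uniformly and
independently. If $T>n$, fill the remaining rounds with copies of $(x_n,y_n)$;
we only examine the first $n$ rounds. Let $P_0=\emptyset$, and for $1\le t\le n$
define
\begin{equation}\label{eq:class}
P_t=\{x_s: s\le t,\ y_s=1\},\qquad
\cC_t=\cC_{t-1}\cup\bigl\{P_{t-1}\cup\{x_t\}\bigr\}.
\end{equation}
Since $P_t$ is either $P_{t-1}$ or $P_{t-1}\cup\{x_t\}$, induction gives
$P_t\in\cC_t$. The hard class is $\cC_n$, which has dimension $d$ by
\eqref{eq:count}. Almost surely $x_1,\dots,x_n$ are distinct, and then $P_n$
realizes the sequence.

Consider a simulated run of the learner on this sequence, in which each query
$S$ of round $t$ is answered by $\ERM(\cC_t,S)$. The classes $\cC_1,\dots,\cC_t$
are determined by $x_{1:t}$ and $y_{1:t-1}$. So the queries and the prediction of
round $t$ are determined by $(\rho,x_{1:t},y_{1:t-1})$, and are independent of
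$x_{t+1:n}$ and $y_t$. These queries give the label $1$ to at most countably many
points, so almost surely none of $x_{t+1},\dots,x_n$ is among those points. On
that event, Lemma~\ref{lem:add} gives, for every query $S$ of round $t$,
\[
\ERM(\cC_t,S)=\ERM(\cC_{t+1},S)=\dots=\ERM(\cC_n,S).
\]

Thus the simulated run almost surely coincides, step by step, with the real run
against the oracle for $\cC_n$; in particular, each of its rounds ends. The fair
bit $y_t$ is independent of $\hat y_t$, so the expected number of mistakes in the
first $n$ rounds is $n/2$. By averaging, some fixed choice of distinct $x_{1:n}$
and of $y_{1:n}$ gives at least $n/2$ mistakes in expectation over $\rho$.
\end{proof}

\begin{remark}[Infinite Queries]
The proof also applies if a query may be an infinite subset of
$\cX\times\{0,1\}$, with errors counted in $\mathbb N\cup\{\infty\}$. A query with
finitely many positive examples is handled as above. On any other query every
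finite set has infinite error, so the answer is $\emptyset$ for every $\cC_t$.
\end{remark}

\begin{remark}[VC Dimension One]
If Littlestone dimension at most $d$ is enough, start from $\{\emptyset\}$ in
place of $\cC_0$ and take $T=n=2^{d+1}-2$. The same proof gives $2^d-1$ expected
mistakes. This class has VC dimension one, like the thresholds of \cite{AHR25}:
for $s<t$, every concept containing $x_t$ gives $x_s$ the label $y_s$, so no two
points are shattered.
\end{remark}

\subsection{The Agnostic Case}

As in \cite{AHR25}, we repeat each instance with random labels. This block
argument goes back to \cite{BPS09}.

\agnthm*

\begin{proof}
Split the rounds into $n$ consecutive blocks of lengths
$m_i\ge\lfloor T/n\rfloor\ge T/(2n)$. Draw $x_1,\dots,x_n\in[0,1]$ uniformly and
independently. Present $x_i$ in every round of block $i$, each time with a fresh
fair label. Let $b_i$ be the majority label of block $i$, with ties going to $0$.
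Define $P_i$ and $\cC_i$ by \eqref{eq:class}, with $b_i$ in place of $y_i$. The
hard class is again $\cC_n$.

In the simulated run, answer the queries of block $i$ from $\cC_i$. This class
depends only on $x_{1:i}$ and the labels of earlier blocks. So the queries of
block $i$ are independent of $x_{i+1:n}$, and each prediction is independent of
the label it predicts. As before, Lemma~\ref{lem:add} shows that the simulated
run is almost surely the real run, and the learner makes $T/2$ mistakes in
expectation.

Almost surely the concept $P_n\in\cC_n$ gives each $x_i$ the label $b_i$. It then
makes $(m_i-|R_i|)/2$ mistakes in block $i$, where $R_i$ is the number of ones
minus the number of zeros in that block. We have $\E R_i^2=m_i$ and
$\E R_i^4\le3m_i^2$. H\"older's inequality
$\E R_i^2\le(\E|R_i|)^{2/3}(\E R_i^4)^{1/3}$ therefore gives
$\E|R_i|\ge\sqrt{m_i/3}$. The expected regret is at least
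\[
\frac12\sum_{i=1}^n\E|R_i|\ \ge\ \frac n2\sqrt{\frac{T}{6n}}\ =\
\sqrt{\frac{nT}{24}}.
\]
Averaging fixes the sequence, and with it the class.
\end{proof}

\section{Transductive Online Learning: Proof of the Lower Bound}\label{app:trans}

\transthm*

\begin{proof}
Take distinct points $x_1,\dots,x_T$ outside $D$, and call them all \emph{free}.
Start with $\cC=\cC_0$ and $P=\emptyset$, and run the learner as follows.
\begin{itemize}
\item Answer each query from the current class $\cC$. If the query gives the
label $1$ to some free point, choose one such point and declare it no longer
free.
\item If the learner predicts $0$ on a free point $x_t$ and $|P|<2^d-1$, reveal
$y_t=1$, add $x_t$ to $P$, and add the new $P$ to $\cC$. After any other
prediction reveal $y_t=0$. In either case $x_t$ is not free afterwards.
\end{itemize}

Every answer stays valid as $\cC$ grows. If the query gave the label $1$ to a
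free point, then the chosen point never belongs to any concept, and the query
remains unrealizable. Otherwise Lemma~\ref{lem:add} applies to every later
addition, because the added point was free when the query was made. So at every
moment the run so far is a real run for the current class and the target $P$. In
particular, it contains at most $Q$ queries. The final class has dimension $d$ by
\eqref{eq:count}.

Each point of $P$ cost the learner a mistake, so we are done if $|P|$ reaches
$2^d-1$. If it does not, the learner errs on every instance that is free when it
is predicted. There are at least $T-Q$ such instances, since each query removes
at most one free point.
\end{proof}

\end{document}
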